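# A short convergence proof for the discrete relaxed method in semilinear parabolic optimal control

Claude

*Autonomous unpublished manuscript*

We consider the discrete relaxed method of Chryssoverghi, Coletsos and Kokkinis for nonconvex semilinear parabolic optimal control problems with integral state constraints, and give a short proof of their convergence theorem. The setting is theirs: a polyhedral domain, a time independent elliptic operator, a nonlinearity which is Lipschitz in the state, and continuous data and state derivatives subject to growth conditions. The theorem says that the limit of a convergent subsequence of computed controls is admissible and satisfies the relaxed Pontryagin conditions if the penalty multipliers stay bounded, and that they do stay bounded if the limit is admissible and no admissible control is an abnormal extremal. The proof rests on one energy argument for a linear scheme. It uses no discrete adjoint, no compactness theorem for time dependent functions and no density theorem for controls.

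**Keywords:** Optimal control, semilinear parabolic systems, relaxed controls, finite elements, penalty method, minimum principle

## 1. Introduction

Minimizing sequences of a nonconvex optimal control problem may oscillate more and more rapidly, so that their limits have to be sought among relaxed controls (see Warga, 1972). A numerical method for such a problem must cope with this weak convergence, with the error of discretization and with the state constraints. Chryssoverghi, Coletsos and Kokkinis (1999), cited below as CCK, treat all three in a single algorithm for semilinear parabolic systems. Their main result, Theorem 5.1, gives conditions under which its accumulation points are admissible and extremal. It builds on Chryssoverghi (1986) and Chryssoverghi and Bacopoulos (1993). Other time schemes and boundary controls were studied later (see Chryssoverghi, 2006; Chryssoverghi et al., 2006; Kokkinis, 2019).

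Most of the work in CCK goes into the consistency of the discretization. Strong convergence of the states is obtained from a bound on the discrete time derivative, a Fourier transform estimate and a fractional compactness theorem (see Temam, 1977). A discrete adjoint is then derived, and the argument is repeated for it. Discrete Aubin–Lions theorems (see Walkington, 2010; Gallouët and Latché, 2012; Gómez, 2025) and inf-sup error estimates (see Droniou et al., 2023) now offer other routes to such convergence statements, but quoting them only transfers the work to the result quoted.

In this paper, we prove the theorem of CCK in full, for the same algorithm, taking from the theory of parabolic equations and finite elements only the textbook facts (F1)–(F3) stated below. The simplifications are the following:

(i) the integration rule is written as a composition with one map of $\Omega$, so that the discrete state and its derivative solve the same linear scheme,

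(ii) the error equation of this scheme is integrated in time and tested twice, which gives strong convergence and identifies the limit at once,

(iii) the discrete functionals are differentiated by the chain rule, so that no discrete adjoint, perturbation estimate or differentiability theorem for the continuous problem is needed,

(iv) controls are varied only towards a fixed point of the control set, which gives the pointwise minimum principle without a density theorem or a measurable selection.

The individual devices are not new. Testing with a time primitive of the error is found in Baker (1976) and in Nochetto and Verdi (1988), and comparison with the elliptic projection in Wheeler (1973). Point (i) resembles the description of mass lumping by a reconstruction operator (see Droniou et al., 2023), and (iv) is a relaxed form of the needle variation. The step length argument is standard (see Polak, 1997), and the handling of the penalty multipliers follows CCK.

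## 2. The continuous optimal control problem

Let $\Omega\subset\mathbf R^d$ be a bounded Lipschitz polyhedron, $I:=(0,T)$, $Q:=\Omega\times I$ and $V:=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_1$ for the norm of $V$. The letter $C$ stands for various constants which do not depend on the discretization. The elliptic operator $A:V\to V^*$ is given by a time independent, possibly nonsymmetric, bilinear form $a(y,v)=\langle Ay,v\rangle$ with

$$|a(y,v)|\le\alpha_1\|y\|_1\|v\|_1,\qquad a(v,v)\ge\alpha_2\|v\|_1^2,\qquad \alpha_2>0 .$$

Let $U\subset\mathbf R^{d'}$ be compact, and let $M_1(U)$ be the set of probability measures on $U$, which is compact and metrizable in the weak star topology. The Dirac measure at $u$ is denoted by $\sigma_u$. A relaxed control is a measurable map $r:Q\to M_1(U)$, and $R$ is the set of these controls. A measure in place of the argument $u$ means integration with respect to that measure, and the arguments $x,t$ are usually omitted. Thus

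$$f(y,r)(x,t):=\int_U f(x,t,y(x,t),u)\,r(x,t)(du),$$

which is linear in $r$. By definition, $r^n\to r$ in $R$ if $\int_Q G(r^n)\to\int_Q G(r)$ for every $G\in L^1(Q,C(U))$.

We assume throughout that $y^0\in L^2(\Omega)$, that $f$, $g_m$, $0\le m\le q$, and their $y$-derivatives $f_y$, $g_{my}$ are continuous on $\overline Q\times\mathbf R\times U$, and that

$$|f_y|\le C,\qquad |f|+|g_{my}|\le C(1+|y|),\qquad |g_m|\le C(1+y^2). \tag{1}$$

The state $y=y_r$ and the functionals are defined by

$$y'+Ay=f(y,r),\quad y(0)=y^0,\qquad J_m(r):=\int_Q g_m(y_r,r). \tag{2}$$

A control $r$ is *admissible* if $J_m(r)=0$ for $1\le m\le p$ and $J_m(r)\le0$ for $p<m\le q$. The continuous relaxed problem (CRP) consists in minimizing $J_0$ over the admissible controls.

Given $r$ and $y=y_r$, define the adjoint states $z_m$ and the Hamiltonians $H_m$ by

$$-z_m'+A^*z_m=f_y(y,r)z_m+g_{my}(y,r),\qquad z_m(T)=0, \tag{3}$$

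$$H_m(u):=z_mf(y,u)+g_m(y,u).$$

The control $r$ is *extremal* if there is a nonzero vector $(\lambda_0,\dots,\lambda_q)$, with $\lambda_m\ge0$ for $m=0$ and for $m>p$, such that $H:=\sum_m\lambda_mH_m$ satisfies

$$H(r)=\min_{u\in U}H(u)\quad\text{a.e. in }Q, \tag{4}$$

and

$$\lambda_mJ_m(r)=0,\qquad p<m\le q. \tag{5}$$

It is an *abnormal extremal* if this holds with $\lambda_0=0$. Since (3) is linear, $H$ is the Hamiltonian associated with $\sum_m\lambda_mg_m$, as in CCK.

We shall use two standard facts (see Zeidler, 1990).

**(F1)** Let $F(x,t,s)$ be measurable in $(x,t)$ and uniformly Lipschitz in $s$, with $F(\cdot,\cdot,0)\in L^2(Q)$. For each initial value in $L^2(\Omega)$, the equation $\eta'+A\eta=F(x,t,\eta)$ has exactly one solution in $Y:=\{\eta\in L^2(I,V)\mid\eta'\in L^2(I,V^*)\}$, and the same holds for $A^*$. Moreover, $Y\subset C(\overline I,L^2(\Omega))$ and

$$\int_I\big(\langle\eta',z\rangle+\langle z',\eta\rangle\big)dt=(\eta(T),z(T))-(\eta(0),z(0)),\qquad \eta,z\in Y. \tag{6}$$

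**(F2)** (Rellich) The embedding of $V$ in $L^2(\Omega)$, and hence that of $L^2(\Omega)$ in $V^*$, is compact.

By (F1), equations (2) and (3) are uniquely solvable.

## 3. Discretizations

For each $n\ge1$, let $\{S_i^n\}$ be a conforming triangulation of $\overline\Omega$, from a regular family, into closed simplices of diameter at most $h_n$. Divide $\overline I$ into intervals $I_j^n=[t_j^n,t_{j+1}^n]$, $0\le j<N(n)$, of lengths $\Delta t_j^n\le\Delta t^n$. We assume that $h_n\to0$ and $\Delta t^n\to0$, and that both partitions at level $n+1$ refine those at level $n$. The index $n$ is dropped where no confusion can arise.

Let $V^n\subset V$ be the space of continuous piecewise affine functions, and let $y_0^n\in V^n$ satisfy $y_0^n\to y^0$ in $L^2(\Omega)$. This includes the choice in CCK, where $y^0\in V$ and $y_0^n$ is its projection. Our last standard fact is Céa's lemma with the approximation property of $V^n$ (see Ciarlet, 1978).

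**(F3)** Define $P^n:V\to V^n$ by $a(P^n\eta-\eta,v)=0$ for all $v\in V^n$. Then $\|P^n\eta\|_1\le C\|\eta\|_1$ and $P^n\eta\to\eta$ in $V$, for every $\eta\in V$.

Let $R^n$ be the set of relaxed controls with a constant value $r_{ij}$ in the interior of each cell $S_i^n\times I_j^n$. As a finite power of $M_1(U)$, it is convex, compact and metrizable, and $R^n\subset R^{n+1}$. The integration rule is

$$[\phi]^n:=\sum_i\sum_k\omega^{nk}\operatorname{meas}(S_i^n)\,\phi(x_i^{nk}),$$

with finitely many nodes $x_i^{nk}\in S_i^n$ and weights $\omega^{nk}\ge0$, $\sum_k\omega^{nk}=1$. For $r\in R^n$, the discrete state $(y_j)\subset V^n$ starts from $y_0^n$ and satisfies

$$(y_{j+1}-y_j,v)+\Delta t_j\,a(y_{j+1},v)=\Delta t_j\,[f(t_j,y_j,r_j)v]^n,\qquad v\in V^n. \tag{7}$$

The discrete functionals are $J_m^n(r):=\sum_j\Delta t_j[g_m(t_j,y_j,r_j)]^n$. In both formulas, $r_j$ means $r_{ij}$ in the terms belonging to $S_i^n$.

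We now rewrite these sums as integrals. Cut the interior of each $S_i^n$ into pieces of measures $\omega^{nk}\operatorname{meas}(S_i^n)$, and let $\pi^n$ send the $k$-th piece to the node $x_i^{nk}$. Then $[\phi]^n=\int_\Omega\phi\circ\pi^n$.

LEMMA 3.1 *For every $v\in V^n$,*

$$\|v\circ\pi^n-v\|\le h_n\|v\|_1,\qquad\|v\circ\pi^n\|\le C\|v\|. \tag{8}$$

Proof: On each simplex $S$ the function $v$ is affine, so $|v\circ\pi^n-v|\le h_n|\nabla v|$. We also have $\operatorname{meas}(S)\max_Sv^2\le C\int_Sv^2$. Indeed, this holds on one fixed simplex by equivalence of norms in finite dimension, and it is invariant under affine changes of variables. Summing over the simplices gives (8). ■

We say that $\eta=(\eta_j)_{j=0}^N\subset V^n$ *solves the linear scheme with source* $\phi\in L^2(Q)$ if

$$(\eta_{j+1}-\eta_j,v)+\Delta t_j\,a(\eta_{j+1},v)=\int_{I_j}(\phi(t),v\circ\pi^n)\,dt,\qquad v\in V^n,\quad 0\le j<N. \tag{9}$$

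For $t_j<t<t_{j+1}$, and for any function $G$ of $x,t$ and further variables, set

$$\eta_+(t):=\eta_{j+1},\qquad\hat\eta(t):=\eta_j\circ\pi^n,\qquad G^n(x,t,\dots):=G(\pi^n(x),t_j,\dots).$$

Then (7) says that the discrete state solves the linear scheme with source $f^n(\hat y,r)$, and $J_m^n(r)=\int_Qg_m^n(\hat y,r)$.

LEMMA 3.2 *Fix $n$. The function $J_m^n(r+\alpha(r'-r))$ is differentiable in $\alpha$, and both it and its derivative are continuous in $(\alpha,r,r')\in[0,1]\times R^n\times R^n$. The derivative at $\alpha=0$ is*

$$DJ_m^n(r,r'-r)=\int_Q\big(g_{my}^n(\hat y,r)\hat\xi+g_m^n(\hat y,r'-r)\big), \tag{10}$$

*where $y$ is the discrete state of $r$, and $\xi$ solves the linear scheme with $\xi_0=0$ and source*

$$f_y^n(\hat y,r)\hat\xi+f^n(\hat y,r'-r). \tag{11}$$

Proof: By uniform continuity on compact sets, $f(x,t,s,\sigma)$, $g_m(x,t,s,\sigma)$ and their $s$-derivatives are continuous in $(s,\sigma)\in\mathbf R\times M_1(U)$. They are also linear in $\sigma$. Since $a$ is coercive, (7) for the control $r+\alpha(r'-r)$ gives $y_{j+1}$ as a fixed linear function of $y_j$ and of the finitely many numbers

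$$f\big(x_i^{nk},t_j,y_j(x_i^{nk}),r_{ij}+\alpha(r'_{ij}-r_{ij})\big).$$

Induction on $j$ and the chain rule show that $y_j$ and $\partial y_j/\partial\alpha$ exist and are continuous in $(\alpha,r,r')$. The same then holds for $J_m^n$. Differentiating at $\alpha=0$, with $\xi_j:=\partial y_j/\partial\alpha$, gives (10) and (11). ■

## 4. Stability and consistency

In this section, $n$ runs through any infinite set of levels. The first lemma contains all the estimates that we need for the evolution equations.

LEMMA 4.1 *(Convergence of the linear scheme) Let $\eta^n$ solve the linear scheme at level $n$ with source $\phi^n$. Suppose that $\eta_0^n\to\eta^0$ in $L^2(\Omega)$ and that*

$$|\phi^n|\le\psi^n+C|\hat\eta^n|,\qquad\text{with }\{\psi^n\}\text{ bounded in }L^2(Q).$$

*Then, along a subsequence, $\phi^n\to\phi$ weakly and $\hat\eta^n\to\eta$ strongly in $L^2(Q)$, where $\eta\in Y$ satisfies*

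$$\eta'+A\eta=\phi,\qquad\eta(0)=\eta^0. \tag{12}$$

Proof: Take $v=2\eta_{j+1}^n$ in (9). By (8) and Young's inequality,

$$\begin{aligned}
&\|\eta_{j+1}^n\|^2-\|\eta_j^n\|^2+\|\eta_{j+1}^n-\eta_j^n\|^2+\alpha_2\Delta t_j\|\eta_{j+1}^n\|_1^2\\
&\qquad\le C\int_{I_j}\|\phi^n\|^2dt\le C\int_{I_j}\|\psi^n\|^2dt+C\Delta t_j\|\eta_j^n\|^2 .
\end{aligned}$$

In particular $\|\eta_{j+1}^n\|^2\le e^{C\Delta t_j}\|\eta_j^n\|^2+C\int_{I_j}\|\psi^n\|^2dt$, so that $\max_j\|\eta_j^n\|\le C$. Summation over $j$ now gives

$$\sum_j\|\eta_{j+1}^n-\eta_j^n\|^2+\|\eta_+^n\|_{L^2(I,V)}^2+\|\phi^n\|_{L^2(Q)}^2\le C. \tag{13}$$

By (8) and (13),

$$\|\hat\eta^n-\eta_+^n\|_{L^2(Q)}^2\le C\sum_j\Delta t_j\big(\|\eta_{j+1}^n-\eta_j^n\|^2+h_n^2\|\eta_{j+1}^n\|_1^2\big)\le C(\Delta t^n+h_n^2). \tag{14}$$

Choose a subsequence along which $\phi^n$ has a weak limit $\phi$ in $L^2(Q)$, and define $\eta$ by (12). Put

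$$e^n:=\eta_+^n-P^n\eta,\qquad E^n(t):=\int_0^te^n\,ds .$$

Both functions take values in $V^n$, and $\{e^n\}$ is bounded in $L^2(I,V)$. By (F3) and dominated convergence, $P^n\eta\to\eta$ in $L^2(I,V)$. In view of (14), it remains to show that $e^n\to0$ in $L^2(Q)$.

For $t_j<t<t_{j+1}$, write $t_+:=t_{j+1}$, $\Phi^n(t):=\int_0^{t_+}\phi^n\,ds$ and $\Phi(t):=\int_0^t\phi\,ds$. Summing (9) and integrating (12), we have, for $v\in V^n$,

$$\begin{aligned}
(\eta_+^n(t),v)+\int_0^{t_+}a(\eta_+^n,v)\,ds&=(\eta_0^n,v)+(\Phi^n(t),v\circ\pi^n),\\
(\eta(t),v)+\int_0^{t}a(P^n\eta,v)\,ds&=(\eta^0,v)+(\Phi(t),v).
\end{aligned}$$

Their difference is, for a.e. $t$,

$$\begin{aligned}
(e^n,v)+a(E^n,v)={}&(\eta_0^n-\eta^0,v)+(\eta-P^n\eta,v)+(\Phi^n-\Phi,v)\\
&+(\Phi^n,v\circ\pi^n-v)-\int_t^{t_+}a(\eta_+^n,v)\,ds .
\end{aligned}$$

By (13), $\|\Phi^n(t)\|\le C$ and $\int_t^{t_+}\|\eta_+^n\|_1ds\le C\sqrt{\Delta t^n}$. Using (8), we obtain

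$$(e^n(t),v)+a(E^n(t),v)\le\rho^n(t)\|v\|_1,\qquad v\in V^n, \tag{15}$$

where

$$\rho^n(t):=\|\eta_0^n-\eta^0\|+\|\eta(t)-P^n\eta(t)\|+\|\Phi^n(t)-\Phi(t)\|_{V^*}+C\big(h_n+\sqrt{\Delta t^n}\big).$$

Since $\phi^n\to\phi$ weakly and $\|\int_t^{t_+}\phi^nds\|\le C\sqrt{\Delta t^n}$, we have $\Phi^n(t)\to\Phi(t)$ weakly in $L^2(\Omega)$ for a.e. $t$, hence strongly in $V^*$ by (F2). Dominated convergence then gives $\rho^n\to0$ in $L^2(I)$.

Take $v=E^n(t)$ in (15) and integrate over $I$. Since $\int_I(e^n,E^n)\,dt=\|E^n(T)\|^2/2\ge0$, we find

$$\alpha_2\|E^n\|_{L^2(I,V)}\le\|\rho^n\|_{L^2(I)} .$$

Taking next $v=e^n(t)$, we conclude that

$$\|e^n\|_{L^2(Q)}^2\le\big(\|\rho^n\|_{L^2(I)}+\alpha_1\|E^n\|_{L^2(I,V)}\big)\|e^n\|_{L^2(I,V)}\le C\|\rho^n\|_{L^2(I)}\to0 .$$

■

The next lemma is a familiar property of relaxed controls. It plays the role that Proposition 2.1 of Chryssoverghi (1986) plays in CCK.

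LEMMA 4.2 *(Consistency of nonlinear terms) Let $G(x,t,s,u)$ be continuous on $\overline Q\times\mathbf R^l\times U$, with $|G|\le C(1+|s|^2)$. If $s^n\to s$ in $L^2(Q)^l$ and $r^n\to r$ in $R$, then $G^n(s^n,r^n)\to G(s,r)$ weakly in $L^1(Q)$.*

Proof: For $\theta\in L^\infty(Q)$, the function $\theta\,G(s,\cdot)$ lies in $L^1(Q,C(U))$. Hence $G(s,r^n)\to G(s,r)$ weakly in $L^1(Q)$. Moreover,

$$|G^n(s^n,r^n)-G(s,r^n)|\le\max_{u\in U}|G^n(s^n,u)-G(s,u)|=:d^n.$$

Every subsequence has a further one along which $s^n\to s$ a.e. with a common majorant in $L^2(Q)$. Along it, $d^n$ has an integrable majorant, and $d^n\to0$ a.e. by uniform continuity of $G$ on compact sets. Therefore $d^n\to0$ in $L^1(Q)$. ■

THEOREM 4.1 *(Consistency of functionals and derivatives) Let $r^n\in R^n$ and $r^n\to r$ in $R$. Then $J_m^n(r^n)\to J_m(r)$, $0\le m\le q$. Further, let $u\in U$ and $\chi\in C(\overline Q)$, $0\le\chi\le1$. Let $\chi^n$ be equal on each cell to the value of $\chi$ at its barycenter, and put*

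$$\tilde r^n:=(1-\chi^n)r^n+\chi^n\sigma_u\in R^n.$$

*Then, with the Hamiltonians $H_m$ associated with $r$,*

$$DJ_m^n(r^n,\tilde r^n-r^n)\to\int_Q\chi\,\big(H_m(u)-H_m(r)\big),\qquad 0\le m\le q. \tag{16}$$

Proof: It suffices to find, within any subsequence, a further one along which these limits hold.

The discrete state $y^n$ of $r^n$ solves the linear scheme with source $f^n(\hat y^n,r^n)$, whose modulus is at most $C(1+|\hat y^n|)$. By Lemma 4.1, along a subsequence, $\hat y^n\to y$ in $L^2(Q)$, where $y(0)=y^0$ and $y'+Ay$ is the weak limit of the sources. By Lemma 4.2, this limit is $f(y,r)$, so $y=y_r$. The same lemma with $G=g_m$ gives $J_m^n(r^n)\to J_m(r)$.

Let $\xi^n$ be given by Lemma 3.2 for the pair $r^n,\tilde r^n$. Its source

$$f_y^n(\hat y^n,r^n)\hat\xi^n+\chi^nf^n(\hat y^n,\sigma_u-r^n)$$

has modulus at most $C(1+|\hat y^n|)+C|\hat\xi^n|$. By Lemma 4.1 again, $\hat\xi^n\to\xi$ in $L^2(Q)$ along a further subsequence, where $\xi\in Y$, $\xi(0)=0$ and $\xi'+A\xi$ is the weak limit of these sources.

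By (1), the functions $f$, $g_m$, $f_y\xi$ and $g_{my}\xi$ grow at most quadratically in $s=(y,\xi)$. Lemma 4.2 applies to them, with the controls $r^n$ or the constant control $\sigma_u$. Since $\chi^n\to\chi$ in $L^\infty(Q)$, we get

$$\xi'+A\xi=f_y(y,r)\xi+\chi f(y,\sigma_u-r), \tag{17}$$

and, from (10),

$$DJ_m^n(r^n,\tilde r^n-r^n)\to\int_Q\big(g_{my}(y,r)\xi+\chi\,g_m(y,\sigma_u-r)\big).$$

Finally, test (17) with $z_m$ and (3) with $\xi$, and integrate over $I$. The left-hand sides agree by (6), because $\xi(0)=z_m(T)=0$. Thus

$$\int_Qg_{my}(y,r)\xi=\int_Q\chi\,z_mf(y,\sigma_u-r),$$

which proves (16). ■

## 5. Discrete relaxed method

We recall the method of CCK. Its parameters are $b,c\in(0,1)$ and positive sequences $\{\gamma_\kappa\}$, $\{\delta_\kappa\}$, $\{\varepsilon_{m\kappa}\}$, $1\le m\le q$, which decrease to zero, with $\delta_\kappa\le\gamma_\kappa$. On $R^n$, set

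$$J^{n,\kappa}:=J_0^n+\sum_{m=1}^p\frac{(J_m^n)^2}{2\varepsilon_{m\kappa}}+\sum_{m=p+1}^q\frac{\max(0,J_m^n)^2}{2\varepsilon_{m\kappa}} .$$

**Algorithm**

*Step 1.* Start from any $r_1\in R^1$, with $\nu=\kappa=n=1$.

*Step 2.* Let $\bar r_\nu$ minimize $DJ^{n,\kappa}(r_\nu,r'-r_\nu)$ over $r'\in R^n$, and let $D_\nu\le0$ be the minimum.

*Step 3.* When $|D_\nu|\ge\gamma_\kappa$, continue at Step 6.

*Step 4.* When $|D_\nu|\le\delta_\kappa$, record $r^n:=r_\nu$ and $\kappa(n):=\kappa$, and increase $n$ by one.

*Step 5.* Increase $\kappa$ by one and return to Step 2.

*Step 6.* Let $\alpha_\nu$ be the largest $\alpha\in\{c,c^2,\dots\}$ such that

$$J^{n,\kappa}(r_\nu+\alpha(\bar r_\nu-r_\nu))-J^{n,\kappa}(r_\nu)\le\alpha bD_\nu. \tag{18}$$

*Step 7.* Take any $r_{\nu+1}\in R^n$ with $J^{n,\kappa}(r_{\nu+1})\le J^{n,\kappa}(r_\nu+\alpha_\nu(\bar r_\nu-r_\nu))$, increase $\nu$ by one and return to Step 2.

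The multipliers attached to a recorded control $r^n$ are

$$\lambda_m^n:=\frac{J_m^n(r^n)}{\varepsilon_{m\kappa(n)}},\quad 1\le m\le p,\qquad\lambda_m^n:=\frac{\max(0,J_m^n(r^n))}{\varepsilon_{m\kappa(n)}},\quad p<m\le q.$$

LEMMA 5.1 *Every step can be carried out, and $\kappa\to\infty$. If $\delta_\kappa=\gamma_\kappa$ for infinitely many $\kappa$, then also $n\to\infty$.*

Proof: Fix $n,\kappa$ and put $K(\alpha,r,r'):=J^{n,\kappa}(r+\alpha(r'-r))$. The penalty functions are $C^1$, so by Lemma 3.2 both $K$ and $\partial_\alpha K$ are continuous on the compact set $[0,1]\times R^n\times R^n$. Hence the minimum in Step 2 is attained, $J^{n,\kappa}$ is bounded, and there is $\alpha_0\in(0,1]$ such that

$$\partial_\alpha K(\alpha,r,r')\le\partial_\alpha K(0,r,r')+(1-b)\gamma_\kappa\qquad\text{for all }\alpha\le\alpha_0,\quad r,r'\in R^n .$$

If $D_\nu\le-\gamma_\kappa$, integration shows that (18) holds for every $\alpha\le\alpha_0$. Thus $\alpha_\nu\ge c\alpha_0$, and each passage through Steps 6 and 7 lowers $J^{n,\kappa}$ by at least $bc\alpha_0\gamma_\kappa$. After finitely many passages, Steps 4 and 5 are therefore reached. If $\delta_\kappa=\gamma_\kappa$, the test in Step 4 then succeeds. ■

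THEOREM 5.1 *(CCK, Theorem 5.1) Under the assumptions of Sections 2 and 3, suppose that an infinite subsequence of the recorded controls, still denoted by $\{r^n\}$, converges to $r$ in $R$.*

*i) If the multipliers $\lambda_m^n$, $1\le m\le q$, are bounded along it, then $r$ is admissible and extremal.*

*ii) If $r$ is admissible and no admissible control of the CRP is an abnormal extremal, then these multipliers are bounded and $r$ is extremal.*

Proof: Since $\kappa(n)\ge n$, both $\delta_{\kappa(n)}$ and $\varepsilon_{m\kappa(n)}$ tend to zero. By Theorem 4.1, $\varepsilon_{m\kappa(n)}\lambda_m^n$ tends to $J_m(r)$ for $1\le m\le p$, and to $\max(0,J_m(r))$ for $m>p$. If the multipliers are bounded, these limits vanish. So $r$ is admissible in both cases.

Set $\lambda_0^n:=1$ and $\mu_m^n:=\lambda_m^n/\sum_{k=0}^q|\lambda_k^n|$, and let $\mu$ be any accumulation point of $\{\mu^n\}$ in $\mathbf R^{q+1}$. We show that $r$ is extremal with multipliers $\mu$. Clearly $\sum_m|\mu_m|=1$, and $\mu_m\ge0$ for $m=0$ and $m>p$. If $m>p$ and $J_m(r)<0$, then $\lambda_m^n=0$ for large $n$, so $\mu_m=0$. This proves (5).

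Take $u$, $\chi$ and $\tilde r^n$ as in Theorem 4.1. By the chain rule and Steps 2 and 4,

$$\sum_{m=0}^q\lambda_m^nDJ_m^n(r^n,\tilde r^n-r^n)=DJ^{n,\kappa(n)}(r^n,\tilde r^n-r^n)\ge-\delta_{\kappa(n)} .$$

Divide by $\sum_k|\lambda_k^n|\ge1$ and apply (16) along a subsequence on which $\mu^n\to\mu$. With $H:=\sum_m\mu_mH_m$, we obtain

$$\int_Q\chi\,\big(H(u)-H(r)\big)\ge0 .$$

The function $H(u)-H(r)$ is integrable, and $\chi$ is an arbitrary continuous function with values in $[0,1]$. Hence $H(u)\ge H(r)$ a.e. Outside a single null set, this holds for all $u$ in a countable dense subset of $U$, and so for all $u\in U$ by continuity. Since $r(x,t)$ is a probability measure, we also have $H(r)\ge\min_uH(u)$. This proves (4), and $r$ is extremal.

Finally, if the multipliers are unbounded, the accumulation point $\mu$ can be chosen with $\mu_0=0$. Then $r$ is an admissible abnormal extremal, which is excluded in case ii). ■

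**Remark.** The theorem, here as in CCK, presupposes that infinitely many controls are recorded, and Lemma 5.1 gives a sufficient condition for this. The proof in CCK asserts in passing that $n\to\infty$ always, but some condition is needed. Take $q=0$, $f=0$, $g_0=u$, $U=\{0,1\}$, $\operatorname{meas}(Q)=1$, $r_1=\sigma_1$ and $c=1/2$, and accept in Step 7 the point found in Step 6. Then $\bar r_\nu=\sigma_0$, $\alpha_\nu=1/2$ and $|D_\nu|=2^{1-\nu}$. With $\gamma_\kappa=2^{-\kappa}$ and $\delta_\kappa=\gamma_\kappa/4$, Step 4 is always reached with $|D_\nu|=\gamma_\kappa/2>\delta_\kappa$, so $n$ remains equal to 1. This does not affect Theorem 5.1, which has been proved for all $\delta_\kappa\le\gamma_\kappa$.

## 6. Final comments

The consistency analysis behind Theorem 5.1 has been reduced to Lemma 4.1, applied once to the state and once to its derivative. Three hypotheses of CCK were not used: quasi-uniformity of the triangulations, a uniform bound on the number of integration nodes per simplex, and $y^0\in V$. As in CCK, no relation between the space and time steps is required.

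The choice in Step 7 was left free, so the proof covers the implementation by Gamkrelidze controls described in CCK. A discrete adjoint remains the practical way to carry out Step 2, although the convergence proof does not need it.
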